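\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{R^\star_{\mathrm{ev}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\polylog}{polylog}

\title{Discounted Routing, Not Diameter, Governs Distributed Policy Evaluation at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

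\begin{document}
\maketitle

\begin{abstract}
Shihab (2026) showed that direct propagation of boundary values is round-optimal for distributed offline dynamic programming when the diameter of the network exceeds the discount horizon. We remove this hypothesis for policy evaluation. Give each link the bandwidth that direct propagation uses, let $L$ be the horizon at the target accuracy, and let $Q_L$ be the worst-case time to route packets between the endpoints of edge-disjoint paths of length at most $L$. We prove that on every network and at every discount factor, the round complexity of evaluating an arbitrary Markov chain is $Q_L$, up to a subpolynomial factor. On networks of large diameter $Q_L=L$, which is the earlier theorem. On others $Q_L$ is polynomially larger than the diameter and polynomially smaller than both $L$ and the routing time for paths of unrestricted length. The lower bound also holds for optimal control. With unlimited bandwidth we determine the complexity of both problems exactly.
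\end{abstract}

\section{Introduction}
When a batch of transitions is split among machines, each machine needs the values of some states that its neighbors own. Shihab~\cite{shihab} asked how many rounds it takes to compute these values to accuracy $\eps$. His main theorem gives a lower bound of $L_\eps=\lfloor\log(1/2\eps)/\log(1/\gamma)\rfloor$ rounds, provided the diameter is at least $L_\eps$. Direct propagation, which exchanges all boundary values once per round, nearly attains it.

The hypothesis fails whenever a well-connected network is used for a long-horizon problem. In that regime the lower bound does not apply, and direct propagation can be far from optimal. This paper identifies the quantity that takes over.

\paragraph{Thesis.}
The hard instance in \cite{shihab} is a deterministic chain that carries one reward bit along a path. The horizon limits the length of a chain, and the boundary sizes limit how many chains can run in parallel. We show that such families of chains are essentially the hardest evaluation problems, on every network and at every horizon.

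\paragraph{Our results.}
Let $m$ count the boundary wires of the network, let $N\approx m/((1-\gamma)\eps)$, and let $\Rev$ be the round complexity of evaluation. Section~\ref{sec:setup} gives precise definitions.

\emph{(i) Exact locality (Proposition~\ref{prop:exact}).} With unlimited messages, evaluation and control both take exactly $\min\{\diam(G),L\}$ rounds, where $L$ is the largest integer with $\gamma^L>2\eps(1-\gamma)$.

\emph{(ii) Main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}).} At the bandwidth of direct propagation, every network satisfies
\[
\Omega\Bigl(\frac{Q_L}{\log^3N}\Bigr)\;\le\;\Rev\;\le\;Q_L\,m^{1/k}(\log N)^{O(k)}\qquad\text{for every integer }k\ge1 .
\]
The best choice of $k$ makes the ratio of the two sides $N^{o(1)}$.

\emph{(iii) Separation (Proposition~\ref{prop:dyadic}).} There are networks of logarithmic diameter on which $Q_L=\Theta(\sqrt L)$ over a polynomial range of horizons.

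\paragraph{What this means.}
One cannot obtain (ii) by running the better of direct propagation and a solver whose cost is the horizon-free routing time $Q_\infty$. In (iii), both $L$ and $Q_\infty$ can be of order $Q_L^2$.

\paragraph{What we do not claim.}
The upper bound in (ii) is for a fixed policy. For control we prove (i) and the lower bound in (ii). Our protocol knows the network, though not the data, and uses public coins.

\section{Related Work}

\paragraph{Distributed dynamic programming.}
Distributed value iteration goes back to Bertsekas~\cite{bertsekas}. The closest work is \cite{shihab}, whose data model and chain instances we use. Salgia and Chi~\cite{salgia} prove horizon-dependent round lower bounds for a class of federated Q-learning algorithms, in a model where every agent samples the whole MDP.

\paragraph{Distributed linear solvers.}
For undirected Laplacians on $n$ nodes, Forster et al.~\cite{forster} achieve $n^{o(1)}(\sqrt n+\diam)$ rounds. Anagnostides et al.~\cite{anag} achieve $n^{o(1)}$ times the shortcut quality when the topology is known, with a nearly matching lower bound. Up to logarithmic factors, shortcut quality is the vertex-disjoint analogue of $Q_\infty$~\cite{hwz21}. These solvers require symmetry and do not benefit from discounting. We know of no earlier bound that is tight in the network and the horizon at once.

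\paragraph{Routing and moving cuts.}
Our lower bound applies the moving cuts of Haeupler, Wajc and Zuzic~\cite{hwz20}, which abstract the arguments of \cite{peleg,dassarma}. Lemma~\ref{lem:reroute} is a length-bounded form of a congestion reduction in \cite{anag}. Our hierarchy descends from \cite{racke,grst}, and its potential adapts the exponential weights of hop-constrained expander decompositions~\cite{hrg}.

\paragraph{Directed Laplacian solvers.}
We use the scaling homotopy of \cite{c16}, the approximation notion and sparsifier of \cite{c17}, and elimination and squaring from \cite{ps,lps,c18,pengsong}. The appendix proves the parallel versions we need. Stopping walks at random terminals appears in \cite{dggp,forster}, and proving decay of an inverse by polynomial approximation is classical~\cite{demko}. The new steps are to draw terminals from a fractional length-constrained hierarchy, to show that the resulting confinement survives sparsification, and to glue nonsymmetric Schur complements across overlapping regions.

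\section{Problem Setup}\label{sec:setup}

\subsection{MDP and Offline Data}
The states of a finite MDP with rewards in $[0,1]$ and discount $\gamma\in(0,1)$ are divided among $n\ge2$ machines. A machine's shard determines the rewards and transitions out of its own states. \emph{Control} asks for the optimal value function of this model. \emph{Evaluation} is the case of one action, that is, of a fixed policy. If the model's Bellman operator is within $\delta$ of the true one, all errors grow by at most $\delta/(1-\gamma)$, as in \cite{shihab}.

Fix $\eps\in(0,1/4]$ and put
\[
H=\frac1{1-\gamma},\qquad L=\max\{t\in\mathbb N_0:\gamma^tH>2\eps\}.
\]
We assume $L\ge1$, since otherwise no communication is needed. From $1-(L+1)/H\le\gamma^{L+1}\le1/2$ we get $H\le4L$.

\subsection{The Network and Its Routing Number}
Let $\partial_{j\leftarrow j'}$ be the set of states of machine $j'$ that are successors of states of $j$. A \emph{network} $G$ is a connected multigraph on the machines, whose $m$ edges we call \emph{wires}. An instance \emph{fits} $G$ if $|\partial_{j\leftarrow j'}|$ is at most the number of wires between $j$ and $j'$, for all $j\ne j'$. The states in $\partial_{j\leftarrow j'}$ are attached to distinct wires, and both machines know how. There is no limit on the number of other states.

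\begin{definition}[Discounted routing number]
A \emph{routing of quality $q$} joins each of a list of machine pairs by a path of at most $q$ wires, using each wire at most $q$ times. Let $Q_h$ be the least $q$ such that the endpoint pairs of every family of wire-disjoint paths of length at most $h$ have a routing of quality $q$.
\end{definition}

We have
\begin{equation}\label{eq:Q}
\min\{h,\diam(G)\}\le Q_h\le\min\{h,\ \diam(G)+\sqrt m+1\}.
\end{equation}
For the last bound, replace the at most $\sqrt m$ paths longer than $\sqrt m$ by shortest paths.

\subsection{Communication Model}
Put $N=\lceil mH/\eps\rceil$. Logarithms are binary. In a round, each wire carries one \emph{word} of $w=\lceil4\log N\rceil$ bits in each direction. This is one number per boundary state, the traffic of direct propagation. A protocol may depend on $G,\gamma,\eps$, and has public coins and free local computation. Each machine outputs values for its own states. We write $\Rev$ for the least number of rounds in which every evaluation instance that fits $G$ is solved to sup-norm error $\eps$ with probability $2/3$.

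Below, $\polylog$ means $(\log N)^{O(1)}$. A quantity is \emph{negligible} if it is at most $N^{-c}$ for a constant $c$ that we can make as large as we wish. \emph{With high probability} means with negligible failure probability. For $y\ge0$ we write $|y|=\sum_ey_e$.

\section{Routing Lower Bound}

A \emph{chain} on a path $j_0,\dots,j_t$ has one state on each machine, and each state moves to the next. The last state is absorbing and has a reward $\beta\in\{0,1\}$. All other rewards are zero. The first state has value $\beta\gamma^tH$, so for $t\le L$ an $\eps$-accurate output reveals $\beta$.

\begin{proposition}[Exact locality]\label{prop:exact}
With unlimited messages, evaluation and control both have round complexity $\min\{\diam(G),L\}$. With one word per wire, both can be solved in $L+1$ rounds.
\end{proposition}

\begin{proof}
Place a chain on a shortest path of length $t=\min\{\diam(G),L\}$. Before round $t$, the view of $j_0$ does not depend on $\beta$, so the success probability is at most $1/2$ for some $\beta$.

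Flooding the data takes $\diam(G)$ rounds. Alternatively, start value iteration at the constant $H/2$. The first backup needs no messages, so the error after $t$ rounds is at most $\gamma^{t+1}H/2$. This is at most $\eps$ for $t=L$ and at most $\gamma\eps$ for $t=L+1$. Messages rounded to within $\eps/H^2$ fit in a word and add error at most $(1-\gamma)\eps$.
\end{proof}

\begin{lemma}[Moving cut, after \cite{hwz20}]\label{lem:cut}
Suppose a list of $N^{O(1)}$ pairs has no routing of quality $q\ge1$. Then there are integer wire lengths $\ell_e\ge1$, disjoint machine sets $X,Y$, and $b\ge1$ of the pairs leading from $X$ to $Y$, such that
\[
\sum_e(\ell_e-1)=O(b\log N),\qquad \dist_\ell(X,Y)=\Omega(q/\log N).
\]
\end{lemma}

\begin{proof}
Let $C$ be a large constant. If $q\le C\log N$, or if some pair is more than $q$ wires apart, take $\ell\equiv1$ and a single farthest pair.

Otherwise apply Lemma~\ref{lem:dual} with $h=q$ and $\alpha=q/(C\log N)$. Its conclusion and (F2) would give a routing of quality $q$. So some $y\ge0$ separates $b_1>\alpha|y|$ pairs. Put $\ell_e=1+\lfloor qy_e\rfloor$. These pairs are at $\ell$-distance at least $q$, and $\sum(\ell_e-1)\le Cb_1\log N$.

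Use (F1) to draw a partition into parts of $\ell$-diameter below $q$, with padding radius $\Omega(q/\log N)$. Color the parts red or blue by fair coins. Let $X$ and $Y$ be the padded machines of the two colors. Each separated pair leads from $X$ to $Y$ with probability at least $1/8$, so some outcome has $b\ge b_1/8$.
\end{proof}

\begin{theorem}[Routing lower bound]\label{thm:lower}
On every network, $\Rev=\Omega(Q_L/\log^3N)$. The same bound holds for control.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exact} we may assume $Q_L\ge2$. Take wire-disjoint paths of length at most $L$ with no routing of quality $Q_L-1$, and apply Lemma~\ref{lem:cut}. Replace $\ell_e$ by $\lceil\ell_e/a\rceil$ for a suitable integer $a=O(w\log N)$. Then
\[
w\sum_e(\ell_e-1)\le b/2,\qquad\dist_\ell(X,Y)=\Omega(Q_L/\log^3N).
\]
Put a chain with an independent uniform bit on each of the $b$ paths from $X$ to $Y$. The instance fits $G$, and only the machines in $Y$ see the bits.

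Fix the coins and let $d(j)=\dist_\ell(Y,j)$. Call a round-$t$ message from $j$ to $j'$ \emph{early} if $d(j)<t<d(j')$. By induction on $t$, the early messages determine the state after round $t$ of every machine with $d(j)>t$. Wire $e$ carries at most $\ell_e-1$ early messages, so together they contain at most $b-1$ bits. Hence a protocol with fewer than $\dist_\ell(X,Y)$ rounds has at most $2^{b-1}$ possible outputs on $X$. It recovers all $b$ bits with probability at most $1/2$.
\end{proof}

\section{Localized Elimination Upper Bound}

\subsection{Algorithm}
Each wire has two orientations, called \emph{ports}. A port $u$ stands for the state of $\partial_{\tail(u)\leftarrow\head(u)}$ attached to its wire, if there is one. Run the Markov chain from this state until it leaves $\head(u)$, after $t\ge1$ steps. Let $g_u$ be the expected discounted reward collected. Let $K_{uv}$ be the expectation of $\gamma^t$ on the event that the chain leaves through port $v$. Unused ports get zero rows. The boundary values solve
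\[
z=g+Kz,\qquad K\ge0,\quad K\one\le\gamma\one,\quad K_{uv}=0\text{ unless }\head(u)=\tail(v).
\]
Machine $\head(u)$ knows row $u$. Given an approximation of $z$, every machine recovers its own values with no larger error. We round $K$ and $g$ down by negligible amounts. Vector entries are kept at both ends of their wire, so a product with $K$ or $K^\top$ takes $\polylog$ rounds.

Call $M=D-A$ \emph{dominant} if $D\le N^{O(1)}$ is diagonal, $A\ge0$, and the sums $\row_v(A)$ and $\col_v(A)$ are at most $D_v-\sigma$, for a \emph{margin} $\sigma\ge N^{-O(1)}$. With $\cE_A(x)=\sum_{u,v}A_{uv}(x_u-x_v)^2$, any matrix $M=D-A$ satisfies
\begin{equation}\label{eq:energy}
\|x\|_M^2:=x^\top Mx=\tfrac12\cE_A(x)+\sum_v\Bigl(D_v-\tfrac{\row_v(A)+\col_v(A)}2\Bigr)x_v^2 .
\end{equation}
Write $M'\approx_\zeta M$ if $|x^\top(M'-M)y|\le\zeta\|x\|_M\|y\|_M$ for all $x,y$.

For an index set $U$ with complement $F$, the Schur complement is
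\[
\Sc(M,U)=D_U-A^\circ,\qquad A^\circ=A_{UU}+A_{UF}M_{FF}^{-1}A_{FU}.
\]
If $M$ is dominant, then $M_{FF}^{-1}\ge0$ and $M_{FF}^{-1}A_{FU}\one\le\one$, and likewise for the transpose. So $A^\circ\ge0$, and its row and column sums are at most those of $A$.

To \emph{solve} a system means to do so to a prescribed relative accuracy $2^{-\polylog}$. Our solvers compose $\polylog$ linear maps of norm $N^{O(1)}$, so numbers with $\polylog$ bits suffice.

\begin{lemma}[Scaling, after \cite{c16}]\label{lem:scale}
Evaluation reduces to $\polylog$ products with $K$ or $K^\top$ and $\polylog$ solves in $M$ or $M^\top$, for $O(\log N)$ dominant matrices of the form
\[
M=\diag(\pi)\bigl((1+\lambda)I-K\bigr),\qquad 0<\lambda\le1,\quad \tfrac14\le\pi_v\le3mH,
\]
each with margin $1/(4H)$.
\end{lemma}

\begin{proof}
Let $W_\lambda=(1+\lambda)I-K$, so that $\|W_\lambda^{-1}\|_\infty\le1/(\lambda+1-\gamma)$. The Neumann series solves systems in $W_1$ and $W_1^\top$.

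Suppose we can solve in $W_\lambda$ and $W_\lambda^\top$. Since $\|\frac\lambda2W_\lambda^{-1}\|_\infty\le\frac12$, iteration solves systems in $W_{\lambda/2}^\top$. Find $\pi$ with $\frac12\one\le W_{\lambda/2}^\top\pi\le\frac32\one$. Since $W_{\lambda/2}^{-1}\ge\frac12I$ entrywise and $\|W_{\lambda/2}^{-1}\|_\infty\le H$, the stated bounds on $\pi$ hold. The matrix $\diag(\pi)W_{\lambda/2}$ has column sums at least $1/2$ and row sums at least $1/(4H)$. A solver for it and its transpose replaces the previous solver.

Once $\lambda\le1-\gamma$ we have $\|\lambda W_\lambda^{-1}\|_\infty\le\frac12$, and iteration solves $W_0z=g$.
\end{proof}

Fix one such $M$ and an integer $k\le\log N$. We will draw nested sets of \emph{terminal} wires $T_0\supseteq\dots\supseteq T_k$, where $T_0$ contains all wires and $T_k$ is empty. Let $U_i$ be the set of ports of $T_i$, and let $S_i=\Sc(M,U_i)$.

\begin{algorithm}[h]
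\caption{Localized Elimination}
\begin{algorithmic}[1]
\STATE Each machine sparsifies its own entries of $M$, giving $M_0$.
\FOR{$i=0,\dots,k-1$}
\STATE Each region of level $i$ isolates the flow that leaves its own ports in $U_{i+1}$.
\STATE It eliminates the ports outside $U_{i+1}$ from this flow and sparsifies the result.
\STATE The regions' results are added to form $M_{i+1}\approx\Sc(M_i,U_{i+1})$.
\ENDFOR
\STATE Solve in $M$ by iteration, preconditioned with $M_0,\dots,M_{k-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{A hierarchy of fractional cuts}
The terminals come from vectors $p^1\ge\dots\ge p^k\ge0$ indexed by wires, with $p^0=\one$. Draw independent uniform $\theta_e\in[0,1]$ and put $T_i=\{e:\theta_e\le p^i_e\}$. For $i\ge1$, let $d_i$ be the shortest-path metric with wire lengths $p^i_e+1/H$. Thus $d_{i+1}\le d_i$.

\begin{lemma}[Hierarchy]\label{lem:hier}
For every $\Delta\ge1$ there are such vectors with $|p^k|\le1/100$ and the following property. For each $i<k$, fix $O(\log N)$ partitions of the machines into parts of $d_{i+1}$-diameter at most $\Delta$. In each part, arrange the ends of $T_i$-wires as the nodes of a hypercube, each end simulating at most two nodes. With high probability over $\theta$, all hypercubes of a level can perform one communication step simultaneously in
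\[
\tau=Q_L\,m^{1/k}\Delta^2\polylog\quad\text{rounds}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of the vectors.} Let $\mu=\max\{2,(100m\log(2n))^{1/k}\}$ and $p^{k+1}=0$. For a machine $j$ define
\[
a_i(j)=\sum_{e\ni j}p^i_e,\qquad Z_i(j)=\sum_{j'}2^{-d_i(j,j')/(10\Delta)}\in[1,n].
\]
Choose $p^1\ge\dots\ge p^k\ge0$ to minimize
\[
\Psi=\sum_{i=0}^k\mu^i\sum_ja_i(j)\log\bigl(2Z_{i+1}(j)\bigr).
\]
The function is continuous and coercive, so a minimizer exists. Comparison with the zero vectors gives $\Psi\le2m\log(2n)$. Since $\Psi\ge2\mu^k|p^k|$, we get $|p^k|\le1/100$.

\emph{Fractional routing.} Fix $i<k$ and one partition. Give each ordered pair $j,j'$ in a part $X$ the weight $a_i(j)a_i(j')/a_i(X)$. The total weight is at most $\Psi$. Put $\Lambda=20\Delta\log(4n)$ and $h=\lceil\Lambda H\rceil$. Each pair is joined by a path of at most $\Delta H\le h$ wires.

Suppose $y\ge0$ separates weight $W$ in the sense of Lemma~\ref{lem:dual}. Add $\Lambda y$ to each of $p^1,\dots,p^{i+1}$. Write $Z$ and $Z'$ for the old and new $Z_{i+1}$. A separated pair $j,j'$ is now at distance at least $\Lambda$. So for each machine, the smaller of its two contributions to $Z'(j)$ and $Z'(j')$ is at most $1/(4n)$. The old distance was at most $\Delta$, so the larger is at most $2^{1/10}$ times either old contribution. Therefore
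\[
Z'(j)+Z'(j')\le2^{1/10}\min\{Z(j),Z(j')\}+\tfrac14\le\tfrac43\min\{Z(j),Z(j')\}.
\]
It follows that $Z'(j)Z'(j')\le\frac49Z(j)Z(j')$, so $\log Z(j)+\log Z(j')$ drops by at least $1$.

No $Z$-value increases, and machine $j$ is an endpoint of total weight $2a_i(j)$. Thus the change in the $Z$-values lowers $\Psi$ by at least $\mu^iW/2$. The change in the $a$-values then raises it by at most $4\mu^{i+1}\Lambda|y|\log(2n)$. By minimality,
\[
W\le8\mu\Lambda\log(2n)\,|y| .
\]
Lemma~\ref{lem:dual} now routes the weights on paths of at most $h$ wires, with congestion $c=\mu\Delta\polylog$.

\emph{Sampling.} This routing gives each $j\in X$ with $a_i(j)>0$ a unit flow $f_j$ to the distribution $a_i/a_i(X)$ on $X$. On every wire, $f_j\le1$ and $\sum_ja_i(j)f_j\le c$. By the Chernoff bound, the sum of $f_j$ over all ends of $T_i$-wires has congestion $O(c+\log N)$ with high probability. Join two hypercube neighbors by the flow of one followed by the reversed flow of the other. Sum over all hypercube edges and partitions, and round by (F2). The resulting paths have length at most $2h=O(\Delta L\log N)$ and congestion $\mu\Delta\polylog$. Lemma~\ref{lem:reroute} and (F3) finish the proof.
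\end{proof}

\subsection{Confinement of the exact and sparsified chains}
Run the chain $K$ from a port $u$, killing it with the missing probability. The ports after $u$ trace a walk in $G$ from $\head(u)$. Say that the walk \emph{escapes at level $i$} if it reaches $d_i$-distance more than $\Delta_*$ from $\head(u)$ without using a wire of $T_i$.

\begin{lemma}[Exact confinement]\label{lem:escape}
For a suitable $\Delta_*=O(\log N)$, with high probability over $\theta$, the escape probability is negligible for all $u$ and all $1\le i\le k$.
\end{lemma}

\begin{proof}
The walk survives more than $H\Delta_*/2$ steps with probability at most $e^{-\Delta_*/2}$. If it first exceeds distance $\Delta_*$ sooner, the distinct wires used so far have total $p^i$-length at least $\Delta_*/2$. The set $T_i$ is independent of the walk and misses all of them with probability at most $e^{-\Delta_*/2}$. So the expected escape probability is at most $2e^{-\Delta_*/2}$. Apply Markov's inequality and a union bound.
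\end{proof}

This event depends only on $K$ and $\theta$. It serves for all matrices of Lemma~\ref{lem:scale}, because $D^{-1}A\le K$ for each of them.

Define radii, for large constants $c_1,c_2$, by
\[
\Delta_0=0,\qquad\rho_i=c_1(\Delta_i+\Delta_*)\log N,\qquad\Delta_{i+1}=c_2\rho_i\log N .
\]
Use Lemma~\ref{lem:hier} with $\Delta=\Delta_k=(\log N)^{O(k)}$, and put $d_0=d_1$.

Call $M_i=D_{U_i}-A_i$ \emph{locally stored} if each nonzero entry $(u,v)$ of $A_i$ has a \emph{host} among the ends of $T_i$-wires, such that:
\begin{itemize}
\item each end hosts $\polylog$ entries;
\item the host, $\head(u)$ and $\tail(v)$ are pairwise within $d_i$-distance $\Delta_i$.
\end{itemize}

At level $i$ we write $F=U_i\setminus U_{i+1}$ and measure distances in $d_{i+1}$. The position of a port in $F$ is its head. Its wire is not in $T_{i+1}$, so it has length at most $2$.

\begin{lemma}[Confinement survives sparsification]\label{lem:robust}
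Let $M_i\approx_{1/4}S_i$ be locally stored, and put $\Gamma=((M_i)_{FF})^{-1}$. Then $\Gamma_{uv}$ is negligible whenever $u$ and $v$ are more than $\rho_i$ apart.
\end{lemma}

\begin{proof}
Put $S=(S_i)_{FF}$, $E=(M_i)_{FF}-S$ and $r=\Delta_i+\Delta_*+2$. The entries of $S^{-1}$ are, up to bounded factors, expected visit counts of the original chain killed on $U_{i+1}$. Each is at most $O(H)$ times a hitting probability. The off-diagonal entries of $S$ are, up to factors $O(mH)$, probabilities of the first port hit in $U_i$. By Lemma~\ref{lem:escape} and local storage, both $S^{-1}$ and $E$ are negligible between ports more than $r$ apart.

Let $\Sigma=(S+S^\top)/2$. Its eigenvalues lie between fixed powers of $N$. If $Sx=b$, then $x^\top\Sigma x=x^\top b$. This and the hypothesis give
\[
\|\Sigma^{1/2}S^{-1}\Sigma^{1/2}\|\le1,\qquad\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le\tfrac14 .
\]
Hence $\Gamma=\sum_{t\ge0}(-S^{-1}E)^tS^{-1}$, and the terms beyond $t=O(\log N)$ have negligible sum.

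In the other terms, erase the entries of $S^{-1}$ and $E$ at distance more than $r$. The two normalized matrices change negligibly, and the product of their norms stays below $1/2$. By telescoping, the sum changes negligibly. The modified term of order $t$ vanishes beyond distance $(2t+1)r$, which is at most $\rho_i$ when $c_1$ is large.
\end{proof}

\subsection{Gluing the regions}
For each $i<k$, use (F1) to fix $O(\log N)$ partitions into parts of diameter at most $\Delta_{i+1}$, such that every machine has a \emph{home} part containing its ball of radius $\rho_i+3(\Delta_i+2)$. These parts are the regions of level $i$. The \emph{core} of a region is the set of machines whose home it is.

Call a parallel algorithm \emph{efficient} if its depth is $\polylog$ and its work is $\polylog$ times its input size. By Lemma~\ref{lem:hier} and (F4), all regions can run efficient algorithms on the entries they host in $\tau\polylog$ rounds.

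\begin{lemma}[One level]\label{lem:level}
Let $M_i\approx_{1/4}S_i$ be locally stored and dominant, with margin at least $1/(8H)$. Let $\zeta\ge1/\polylog$. With high probability, each of the following takes $\tau\polylog$ rounds:
\begin{enumerate}
\item[(a)] multiplying by $M_i$ or its transpose;
\item[(b)] solving in $(M_i)_{FF}$ or its transpose;
\item[(c)] building a locally stored dominant $M_{i+1}\approx_\zeta\Sc(M_i,U_{i+1})$, whose margin is only negligibly smaller.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A_i$ and $U=U_{i+1}$.

(a) Process each entry $(u,v)$ in the home region of its host. That region contains $\head(u)$ and $\tail(v)$.

(b) For a region $X$, let $F_X$ consist of the ports in $F$ within distance $\rho_i+2(\Delta_i+2)$ of its core. All entries in their rows and columns are hosted in $X$. Let $\Gamma_X=((M_i)_{F_XF_X})^{-1}$, padded with zeros. Then $0\le\Gamma_X\le\Gamma$, and on the rows in $F_X$,
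\[
\Gamma-\Gamma_X=\Gamma_X\,A_{F_X,F\setminus F_X}\,\Gamma .
\]
Let $u\in F$ be within $\Delta_i+2$ of the core. Any port of $F_X$ with an entry into $F\setminus F_X$ is more than $\rho_i$ from $u$. By Lemma~\ref{lem:robust},
\begin{equation}\label{eq:local}
\text{row $u$ of }\Gamma-\Gamma_X\text{ is negligible.}
\end{equation}
The same argument applies to column $u$. Each region solves its system by Lemma~\ref{lem:solver} and reports the coordinates in its core. This applies an operator negligibly far from $\Gamma$, or from $\Gamma^\top$. Iterative refinement gives the required accuracy.

(c) Let $J$ be the set of ports in $U$ whose head is in the core of $X$. These sets partition $U$. Put
\[
A^X=A_{JU}+A_{JF_X}\Gamma_XA_{F_XU}.
\]
Write $\Sc(M_i,U)=D_U-A^\circ$. By \eqref{eq:local}, $\sum_XA^X$ differs negligibly from $A^\circ$. It remains to sparsify each $A^X$ with errors that can be summed.

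\emph{Isolating the flow from $J$.} Fix a negligible $\nu=N^{-c}$. By Lemma~\ref{lem:solver}, the region finds $\omega\in\mathbb R^{F_X}$ with
\begin{equation}\label{eq:omega}
(M_i)_{F_XF_X}^\top\,\omega=A_{JF_X}^\top\one+\eta,\qquad\nu\one\le\eta\le3\nu\one .
\end{equation}
Then $\nu/D_v\le\omega_v\le N^{O(1)}$. Set $\omega=1$ on $J$. Let $B$ be $\diag(\omega)A$ restricted to the rows $J\cup F_X$ and the columns $F_X\cup U$. Let $U_X$ be the set of ports in $U$ that $B$ touches. On $F_X\cup U_X$ define $M^X=D^X-B$, where
\[
D^X_v=\omega_vD_v\quad(v\in F_X),\qquad D^X_v=\tfrac12\bigl(\row_v(B)+\col_v(B)\bigr)+\nu\quad(v\in U_X).
\]
For $v\in F_X$, equation \eqref{eq:omega} says $\col_v(B)=D^X_v-\eta_v$. Also $\row_v(B)\le D_v^X-\omega_v/(8H)$. So Lemma~\ref{lem:schur} applies to $M^X$.

Scaling the eliminated rows does not change a Schur complement, so
\[
S^X:=\Sc(M^X,U_X)=D^X_{U_X}-A^X .
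\]
Lemma~\ref{lem:schur} returns a sparse $\tilde A^X\ge0$ with $D^X_{U_X}-\tilde A^X\approx_{\zeta/3}S^X$, whose row and column sums are at most those of $B$. Define $A_{i+1}=\sum_X\tilde A^X$.

\emph{Summing the errors.} Let $v\in U$. Only one region has a nonzero row $v$, so $\sum_X\row_v(B)\le\row_v(A)$. By \eqref{eq:omega},
\[
\col_v(B)=\col_v(A^X)+\eta^\top\Gamma_XA_{F_Xv}.
\]
Hence $\sum_X\col_v(B)$ exceeds $\col_v(A^\circ)\le\col_v(A)$ at most negligibly. This proves the claim about the margin. It also shows that $\sum_XD^X_v$ exceeds $D_v$ at most negligibly. Since $\|x\|^2_{\Sc(M_i,U)}\ge\|x\|_2^2/(8H)$, we obtain
\[
\sum_X\|x\|_{S^X}^2=\sum_X\Bigl(\sum_{v\in U_X}D_v^Xx_v^2-x^\top A^Xx\Bigr)\le2\|x\|^2_{\Sc(M_i,U)} .
\]
By Cauchy--Schwarz, the errors $\tilde A^X-A^X$ add up to a relative error of at most $2\zeta/3$. The negligible difference between $\sum_XA^X$ and $A^\circ$ adds less than $\zeta/3$.

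\emph{Storage.} The matrix $\tilde A^X$ has $|U_X|\polylog$ entries. For each entry $(u,v)$, both $\head(u)$ and $\tail(v)$ lie in $X$. Every port of $U_X$ has an end in $X$, and we spread the entries evenly over these ends. An end lies in $O(\log N)$ regions, each of diameter at most $\Delta_{i+1}$. So $M_{i+1}$ is locally stored.
\end{proof}

\begin{theorem}[Elimination upper bound]\label{thm:upper}
On every network and for every integer $k\ge1$,
\[
\Rev\le Q_L\,m^{1/k}(\log N)^{O(k)} .
\]
\end{theorem}

\begin{proof}
We may assume $k\le\log N$, since $m^{1/k}\le2$ once $k\ge\log m$. With probability at least $0.98$, the set $T_k$ is empty and the events of Lemmas~\ref{lem:hier} and~\ref{lem:escape} hold. Put $\zeta=1/(20k)$, and let $M=D-A$ be a matrix from Lemma~\ref{lem:scale}.

Each machine $j$ applies Lemma~\ref{lem:sparse} locally to the entries $(u,v)$ with $\head(u)=\tail(v)=j$. By \eqref{eq:energy} and Cauchy--Schwarz, this gives a locally stored $M_0\approx_\zeta M$ with the same margin. Lemma~\ref{lem:level}(c) then builds $M_1,\dots,M_{k-1}$ in turn. Its hypothesis $M_i\approx_{1/4}S_i$ comes from Lemma~\ref{lem:chain}(a). By Lemma~\ref{lem:chain}(b), a solve in $M$ or $M^\top$ takes $\polylog$ operations of the kinds in Lemma~\ref{lem:level}(a,b), together with products by $M$ or $M^\top$.

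The total is $\tau\polylog=Q_Lm^{1/k}(\log N)^{O(k)}$ rounds. All remaining failure probabilities are negligible.
\end{proof}

\begin{corollary}[Matching picture on every network]\label{cor:tight}
For every network, discount factor and accuracy,
\[
\Omega(Q_L/\log^3N)\le\Rev\le Q_L\cdot2^{O(\sqrt{\log m\,\log\log N})}\polylog=Q_L\,N^{o(1)} .
\]
\end{corollary}

\begin{proof}
Take $k=1+\lfloor\sqrt{\log m/\log\log N}\rfloor$ in Theorem~\ref{thm:upper}.
\end{proof}

\section{Implications for Canonical Graph Families}

\paragraph{Paths and grids.}
By \eqref{eq:Q}, a path of $n$ machines has $Q_L=\min\{L,n-1\}$, and a square grid has $Q_L=\Theta(\min\{L,\sqrt n\})$.

\paragraph{Expanders.}
On a bounded-degree expander, any list in which each machine occurs $O(1)$ times has a routing of quality $O(\log n)$~\cite{lr}. So evaluation takes $N^{o(1)}$ rounds. The horizon-length lower bound listed for expanders in \cite{shihab} therefore holds only under that paper's diameter hypothesis.

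\paragraph{Dyadic networks.}
Let $\ell$ be a power of two and take machines $0,\dots,\ell$. For each power of two $s\le\ell$, join consecutive multiples of $s$ by a bundle of $\ell/s$ wires, said to have \emph{span} $s$. This network has $\Theta(\ell^2)$ wires and diameter $O(\log\ell)$.

\begin{proposition}\label{prop:dyadic}
On the dyadic network, $Q_h=\Theta(\sqrt h)$ for $\log^2\ell\le h\le\ell$.
\end{proposition}

\begin{proof}
Each unit gap is covered by at most $2\ell/z$ wires of span at least $z$.

For the lower bound, take $\ell$ disjoint paths from $0$ to $h$ along wires of span $1$. A route with at most $q$ wires covers at least half of $[0,h]$ by wires of span at least $h/(2q)$. Counting over the gaps gives $\ell h/2\le h\cdot(4\ell q/h)\cdot q$, so $q\ge\sqrt{h/8}$.

For the upper bound, consider a given path with endpoints $u<v$. Let $s^*$ be the largest power of two not exceeding $\max\{1,(v-u)/\sqrt h\}$. Route monotonically from $u$: use increasing spans up to a multiple of $s^*$, then span $s^*$, then decreasing spans. This takes $O(\sqrt h+\log\ell)$ wires.

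A bundle of span $1$ serves at most $2\ell$ routes, since their original paths cross its gap. Now take a bundle of span $s\ge2$, and the window of length $2s\sqrt h$ centered on it. A route through the bundle has $v-u\ge s\sqrt h$, so $[u,v]$ contains length at least $s\sqrt h$ of the window. The original path covers at least half that length by wires of span at least $s/(2\sqrt h)$. All such wires together cover length at most $8\ell h$ of the window. So the bundle serves at most $16\ell\sqrt h/s$ routes. Spreading them over its $\ell/s$ wires gives congestion $O(\sqrt h)$.
\end{proof}

For constant $\eps$ and $L=\Theta(\sqrt\ell)$, evaluation on this network takes $\ell^{1/4+o(1)}$ rounds. The diameter bound is only logarithmic, while $L$ and $Q_\infty\ge Q_\ell$ are both $\Omega(\sqrt\ell)$.

\section{Discussion}

\paragraph{Why the cuts are fractional.}
A short low-congestion routing is obstructed by a length function, which need not correspond to a small set of wires. Sampling terminals from that function leaves some short paths uncut. It does cut all but a negligible part of the trajectories of any fixed chain, and Lemma~\ref{lem:robust} shows that this is enough.

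\paragraph{Limitations.}
The subpolynomial gap arises because the radii $\Delta_i$ grow by a polylogarithmic factor at each level. We have not removed it. The hierarchy and routes are computed from the known network, and we do not give a distributed construction. For control, Theorem~\ref{thm:upper} speeds up each evaluation step of policy iteration but does not bound the number of steps.

\section{Conclusion}
The round complexity of distributed policy evaluation is, up to a subpolynomial factor, the time needed to route along disjoint paths no longer than the horizon. This holds for each network and each discount factor separately. The locality theorem of \cite{shihab} is the case in which some such path cannot be shortened at all.

\appendix
\section{Auxiliary Lemmas}

We use the following published facts.
\begin{enumerate}
\item[(F1)] For a metric on $n$ points and $r>0$, there is a random partition into parts of diameter $O(r\log n)$ in which each point is \emph{padded} with probability at least $3/4$, meaning that its $r$-ball lies in one part~\cite{mn}.
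\item[(F2)] A fractional routing of unit demands with congestion $c$ can be rounded to one path per pair with congestion $O(c+\log m)$~\cite{rt}.
\item[(F3)] A routing of quality $q$ can be scheduled in $O(q)$ rounds~\cite{lmr}.
\item[(F4)] A hypercube with $s\le N^{O(1)}$ nodes simulates, by sorting, a PRAM computation of work $s\polylog$ and depth $\polylog$ in $\polylog$ steps~\cite{leighton}.
\item[(F5)] A graph with $s$ edges can be partitioned into induced subgraphs of conductance at least $\phi$, with $\tilde O(\phi s)$ crossing edges, in work $\tilde O(s/\phi^2)$ and depth $\tilde O(1/\phi^4)$, with failure probability inverse polynomial in its size~\cite{cmps}.
\item[(F6)] Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, with $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le v$. Then $\Pr[\|Y\|\ge\xi]\le(d_1+d_2)\exp(-\xi^2/(2v+2b\xi/3))$~\cite{tropp}.
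\end{enumerate}

\subsection{Routing}

\begin{lemma}[Duality]\label{lem:dual}
Give weights of total $N^{O(1)}$ to machine pairs, each joined by a path of at most $h$ wires. Say that $y\ge0$ \emph{separates} a pair if all such paths have $y$-length at least $1$. If every $y$ separates weight at most $\alpha|y|$, then the weights can be routed fractionally on such paths with congestion $O(1+\alpha\log N)$.
\end{lemma}

\begin{proof}
By LP duality, the least congestion is the maximum over $|y|=1$ of the weighted sum of the $h$-hop $y$-distances. Each distance is at most $1$. Applying the hypothesis to $y/t$ shows that the pairs at distance at least $t$ weigh at most $\alpha/t$. If $W\ge1$ bounds the total weight, the sum is at most $\int_0^1\min\{W,\alpha/t\}\,dt\le1+\alpha\ln W$.
\end{proof}

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $a,c\ge1$. If $N^{O(1)}$ pairs are joined by paths of length at most $aL$ and congestion at most $c$, they have a routing of quality $O(acQ_L\log^2N)$.
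\end{lemma}

\begin{proof}
Make the paths simple and cut them into pieces of length at most $L$. It suffices to route the pieces, so assume $a=1$. Suppose there is no routing of quality $q$, and take $\ell,X,Y,b$ from Lemma~\ref{lem:cut}.

Put $b'=\max\{1,\lfloor b/c\rfloor\}$. The given paths yield a unit-capacity flow of value $b'$ from $X$ to $Y$, of total length at most $b'L$. By integrality of minimum-cost flow, there are $b'$ wire-disjoint paths from $X$ to $Y$ with at most this total length. Of these, $b''\ge b'/2\ge b/(4c)$ have length at most $2L$.

Halve them and route the halves with quality $Q_L$. Adding up the $\ell$-lengths of the routes gives
\[
b''\dist_\ell(X,Y)\le2b''Q_L+Q_L\sum_e(\ell_e-1).
\]
Hence $q=O(cQ_L\log^2N)$.
\end{proof}

\subsection{Approximate elimination}
All matrices denoted by $M$ or $S$ here have positive definite symmetric part. If $M'\approx_\zeta M$, their quadratic forms agree within a factor $1\pm\zeta$. Consequently, $t$ successive $\zeta$-approximations with $t\zeta\le1/10$ compose to a $2t\zeta$-approximation.

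The \emph{$M$-extension} of $y\in\mathbb R^U$ is the vector $\hat y$ that agrees with $y$ on $U$ and has $M\hat y=0$ outside $U$. With $S=\Sc(M,U)$, it satisfies
\begin{equation}\label{eq:ext}
z^\top M\hat y=z_U^\top Sy\quad\text{for all }z,\qquad\|\hat y\|_M=\|y\|_S .
\end{equation}
The transposed identities hold for $M^\top$-extensions.

\begin{lemma}[Stability]\label{lem:stable}
If $M'\approx_\zeta M$ and $\zeta\le1/4$, then $\Sc(M',U)\approx_{2\zeta}\Sc(M,U)$.
\end{lemma}

\begin{proof}
Call the two complements $S'$ and $S$. Let $\hat x$ be the $M^\top$-extension of $x$, and $\hat y$ the $M'$-extension of $y$. Put $\zeta_1=\zeta/\sqrt{1-\zeta}$. By \eqref{eq:ext},
\[
|x^\top(S'-S)y|=|\hat x^\top(M'-M)\hat y|\le\zeta_1\|x\|_S\|y\|_{S'} .
\]
Taking $x=y$ gives $\|y\|_{S'}\le(1+\zeta_1)\|y\|_S$. Finally, $\zeta_1(1+\zeta_1)\le2\zeta$.
\end{proof}

\begin{lemma}[Elimination chains]\label{lem:chain}
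Let $M$ be dominant on $U_0\supseteq\dots\supseteq U_d=\emptyset$, with $d\le\polylog$. Put $S_j=\Sc(M,U_j)$ and $F_j=U_j\setminus U_{j+1}$. Suppose that $M_0\approx_\zeta M$ and $M_j\approx_\zeta\Sc(M_{j-1},U_j)$ are dominant, with $\zeta\le1/(20d)$.
\begin{enumerate}
\item[(a)] $M_j\approx_{1/4}S_j$. This uses only $M_0,\dots,M_j$.
\item[(b)] A solve in $M$ reduces to $\polylog$ products with $M$ and the $M_j$, and $\polylog$ solves in the blocks $(M_j)_{F_jF_j}$. The same holds for the transposes.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, each term of $S_j,\Sc(M_0,U_j),\dots,\Sc(M_{j-1},U_j),M_j$ is a $2\zeta$-approximation of the previous one. This gives (a). It also shows that the errors $E_0=M_0-M$ and $E_j=M_j-\Sc(M_{j-1},U_j)$ satisfy
\[
|x^\top E_jy|\le2\zeta\|x\|_{S_j}\|y\|_{S_j}.
\]
Pad them with zeros and put $\hat M=M+\sum_jE_j$. Block elimination of $\hat M$ uses exactly the $F_j$ rows and columns of $M_j$ at step $j$. So $\hat M^{-1}$ can be applied by forward and backward substitution with the listed operations.

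Define $\|x\|_*=\max_j\|x_{U_j}\|_{S_j}$. This norm is within a factor $N^{O(1)}$ of the Euclidean norm. Fix $j$ and $y$ with $\|y\|_*\le1$, and let $x=M^{-1}E_jy$. We claim that $\|x\|_*\le2\zeta$.

For $i\le j$, the vector $x$ is the $M$-extension of both $x_{U_i}$ and $x_{U_j}$. Hence
\[
\|x_{U_i}\|_{S_i}^2=\|x_{U_j}\|_{S_j}^2=x^\top E_jy\le2\zeta\|x_{U_j}\|_{S_j}.
\]
For $i>j$, let $z$ be the $M^\top$-extension of $x_{U_i}$. It is also the $M^\top$-extension of $z_{U_j}$. Hence
\[
\|x_{U_i}\|_{S_i}^2=z^\top Mx=z^\top E_jy\le2\zeta\|z_{U_j}\|_{S_j}=2\zeta\|x_{U_i}\|_{S_i}.
\]
This proves the claim. Summing over $j$ gives $\|M^{-1}(\hat M-M)\|_*\le1/10$, so $\|I-\hat M^{-1}M\|_*\le1/9$. The iteration $x\leftarrow x+\hat M^{-1}(b-Mx)$ therefore converges geometrically. All hypotheses are invariant under transposition.
\end{proof}

\subsection{Parallel subroutines}
In this subsection $\zeta\ge1/\polylog$, input sizes and entries are at most $N^{O(1)}$, and the algorithms succeed with high probability.

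\begin{lemma}[Sparsification, after \cite{c17}]\label{lem:sparse}
Let $A\ge0$ be an $s\times s$ matrix, given as a sum of explicit entries and rank-one terms $ab^\top$ with sparse $a,b\ge0$. An efficient algorithm finds $A'\ge0$ with $s\polylog$ entries and no larger row or column sums, such that
\[
|x^\top(A'-A)y|\le\zeta\sqrt{\cE_A(x)\cE_A(y)}+N^{-c}\|x\|_2\|y\|_2 ,
\]
for any prescribed constant $c$.
\end{lemma}

\begin{proof}
Call a nonnegative matrix $B$, with row sums $r_u$ and column sums $c_v$, a \emph{$\kappa$-piece} if for all $x$,
\[
\min_\alpha\sum_ur_u(x_u-\alpha)^2\le\kappa\cE_B(x)\quad\text{and}\quad\min_\alpha\sum_vc_v(x_v-\alpha)^2\le\kappa\cE_B(x).
\]

\emph{Sparsifying a piece.} Draw $t$ entries from each nonzero row and $t$ from each nonzero column, independently and in proportion to $B_{uv}$. Give a draw of $(u,v)$ the weight $1/(t/r_u+t/c_v)\le\min\{r_u,c_v\}/t$. The sum of the draws is unbiased. After entry $(u,v)$ is normalized by $\sqrt{r_uc_v}$, each draw has norm at most $1/t$, and both variance parameters in (F6) are at most $1/t$. So for $t=O(\xi^{-2}\log N)$ the normalized error is at most $\xi$. By the Chernoff bound, all row and column sums are correct within a factor $1\pm\xi$.

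Divide by $1+\xi$. The row and column deficits now lie in $[0,2\xi r_u]$ and $[0,2\xi c_v]$, and they have equal totals. Lay both lists of deficits along one interval, and add to entry $(u,v)$ the length of the corresponding overlap. This restores all sums with at most one new entry per row and column. By Cauchy--Schwarz, the added matrix has normalized norm at most $2\xi$.

The total error has normalized norm at most $4\xi$, and zero row and column sums. We may therefore subtract constants from $x$ and $y$, which bounds the error by $4\xi\kappa\sqrt{\cE_B(x)\cE_B(y)}$. These bounds add over pieces by Cauchy--Schwarz. Each step uses only prefix sums, sorting and binary search.

\emph{Finding pieces.} A rank-one term is a $1$-piece by Jensen's inequality, and it can be sampled without being expanded. A first pass thus makes all entries explicit. It preserves row and column sums, so it at most doubles $\cE_A$.

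In a second pass, discard negligible entries and group the rest into $O(\log N)$ classes, with weights within a factor $2$ in each. View a class as an unweighted bipartite graph between rows and columns. Apply (F5) with $\phi=1/\polylog$ so that at most half the edges cross, and repeat on the crossing edges. By Cheeger's inequality each part is an $O(\phi^{-2})$-piece. A power iteration of $\polylog$ steps tests its spectral gap up to a constant factor, so $O(\log N)$ attempts make the failure probability negligible even for small graphs. Each row and column belongs to $\polylog$ pieces.

Take $\xi$ to be a small constant times $\zeta\phi^2$. Discarding entries and rounding down to $O(\log N)$ bits only lower the sums, and they account for the additive error.
\end{proof}

\begin{lemma}[Parallel Schur complement, after \cite{ps,pengsong}]\label{lem:schur}
Let $M=D-A$ be indexed by $F\sqcup U$, with $A\ge0$, and let $\sigma\ge N^{-O(1)}$. For $v\in F$, suppose that both $\row_v(A)$ and $\col_v(A)$ are at most $D_v-\sigma$. For $v\in U$, suppose that their average is. Then an efficient algorithm finds $A'\ge0$ on $U$, with $|U|\polylog$ entries and row and column sums at most those of $A$, such that $D_U-A'\approx_\zeta\Sc(M,U)$.
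\end{lemma}

\begin{proof}
With blocks padded by zeros, make the replacement
\[
D_F\leftarrow\tfrac12D_F,\qquad A\leftarrow A_{UU}+\tfrac12\bigl(A_{UF}+A_{FU}+A_{\cdot F}D_F^{-1}A_{F\cdot}\bigr),
\]
using the old $D_F$ on the right. This squares $P=D_F^{-1}A_{FF}$. It preserves the Schur complement, because
\[
\tfrac12\bigl[I+(I+P)^2(I-P^2)^{-1}\bigr]=(I-P)^{-1}.
\]
Since $D_F^{-1}A_{F\cdot}\one\le\one$, the row sums at least halve on $F$ and do not increase on $U$. The same holds for columns. So the hypotheses persist with $\sigma/2$.

The new $A$ consists of explicit entries and one rank-one term for each index in $F$. Apply Lemma~\ref{lem:sparse} to its four blocks separately, with accuracy $\zeta/\polylog$. This does not increase $\|P\|_\infty$. By \eqref{eq:energy} and Lemma~\ref{lem:stable}, it changes the Schur complement by a relative error $\zeta/\polylog$.

Initially $\|P\|_\infty\le1-N^{-O(1)}$. After $O(\log N)$ repetitions, $A_{FF}$ is negligible compared with the remaining margin, which is still $N^{-O(1)}$. Drop $A_{FF}$, form $A_{UU}+A_{UF}D_F^{-1}A_{FU}$, and sparsify once more. The $O(\log N)$ errors compose to at most $\zeta$.
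\end{proof}

\begin{lemma}[Parallel solver, after \cite{lps,pengsong}]\label{lem:solver}
Dominant systems can be solved by an efficient algorithm.
\end{lemma}

\begin{proof}
Mark each index independently with probability $1/4$. Let $F$ contain the marked indices that have at most half of their off-diagonal row weight on marked indices. By Markov's inequality, each index joins $F$ with probability at least $1/8$. Jacobi iteration on $M_{FF}$ contracts by a factor $1/2$ in the sup norm. Eliminate $F$ by Lemma~\ref{lem:schur}, which preserves the margin, and repeat. With high probability no index remains after $O(\log N)$ steps. Now apply Lemma~\ref{lem:chain}.
\end{proof}

\end{document}
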